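# A DIRECT PROOF OF ZASLAVSKI'S THEOREMS ON BOLZA OPTIMAL CONTROL PROBLEMS ON LARGE INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bolza problems for a controllable linear system. The integrand is continuous and coercive, and is convex and superlinear in the control. We assume that a steady state realizes the minimal long-run average cost and attracts all good trajectories. Zaslavski proved that, near the two ends of a large interval, approximate solutions are close to overtaking optimal trajectories, even after small perturbations of the costs. We give a short proof of this theorem which uses no turnpike theorem and no regularity of the infinite horizon value functions. The same tools also yield his two turnpike theorems for these problems.

*Mathematics Subject Classification.* 49J15, 49J45, 93C15.

*Key words and phrases.* Bolza problem, good pair, overtaking optimality, stability, turnpike property.

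## 1. Introduction

In [13] Zaslavski described the approximate solutions of Bolza problems with linear dynamics and nonconvex integrands on large intervals. His work belongs to turnpike theory, for which see [9, 10, 12]. Its main result, Theorem 5.3, identifies the shape of these solutions near the endpoints and shows that it survives small perturbations of the costs. The proof rests on two turnpike theorems for Bolza problems. These are derived from turnpike and endpoint theorems for Lagrange problems in the monograph [12], which also supplies a theory of the infinite horizon value functions.

In the present paper we prove the main theorem of [13] directly from its assumptions. One comparison argument bounds the cost of an approximate solution on every subinterval. This lets us pass to the limit at both ends of the interval before anything is known about the turnpike. The limits are good pairs of the unperturbed problem, and a second comparison shows that they are optimal. Apart from textbook facts, we quote only the classical lower semicontinuity theorem for integral functionals.

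Related limits have been studied under other hypotheses. Ašković, Trélat and Zidani [1] expand the optimal value in terms of a forward and a backward infinite horizon problem, assuming strict dissipativity and uniform bounds on optimal trajectories. Della Rossa and Freddi [5], and the same authors with Alves Lima [6], obtain infinite horizon optimal controls from finite horizon ones by Γ-convergence. Treating the two ends as boundary layers is a familiar idea in that theory [4].

We study the controllable system
$$x'(t)=Ax(t)+Bu(t)\quad\text{for a.e. } t\in\mathcal I, \tag{1.1}$$
where $A$ and $B$ are $n\times n$ and $n\times m$ matrices and $\mathcal I$ is a closed interval. A *pair* on $\mathcal I$ is a solution $w=(x,u)$ of (1.1) with $x$ locally absolutely continuous and $u$ Lebesgue measurable. We write $R_+=[0,\infty)$, $R_-=(-\infty,0]$, $s_+=\max\{s,0\}$ and
$$I^f(s,t,w)=\int_s^t f(x(\tau),u(\tau))\,d\tau .$$

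Fix $a_0>0$ and an increasing function $\psi:R_+\to R_+$ which tends to infinity. The integrand $f:R^n\times R^m\to R^1$ is continuous and satisfies the following assumption.

**(A1)** (i) For all $(x,u)$, with $p=[|Ax+Bu|-a_0|x|]_+$,
$$f(x,u)\ge\max\{\psi(|x|),\ \psi(|u|),\ \psi(p)p\}-a_0. \tag{1.2}$$

(ii) Each function $f(x,\cdot)$ is convex.

(iii) For every $N>0$ there are a constant $b_N$ and an increasing function $\psi_N:R_+\to R_+$ tending to infinity such that $f(x,u)\ge\psi_N(|u|)|u|-b_N$ whenever $|x|\le N$.

The minimal long-run average cost is
$$\mu=\inf\Big\{\liminf_{T\to\infty}T^{-1}I^f(0,T,w):\ w\text{ is a pair on }R_+\Big\}. \tag{1.3}$$
A pair $w$ on $R_+$ is *good* if $I^f(0,T,w)-T\mu$ is a bounded function of $T$. We make two more assumptions.

**(A2)** There is a point $(x_f,u_f)$ with $Ax_f+Bu_f=0$ and $f(x_f,u_f)=\mu$.

**(A3)** Every good pair $(x,u)$ on $R_+$ satisfies $x(t)\to x_f$ as $t\to\infty$.

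Assumptions (A1)–(A3) hold throughout the paper. They are those of [13], without a uniform continuity condition (numbered (A1)(iii) there) and a uniqueness clause in (A2), which we do not need.

A pair $w$ on $R_+$ is *$(f,A,B)$-overtaking optimal* if
$$\limsup_{T\to\infty}\,[I^f(0,T,w)-I^f(0,T,v)]\le0$$
for every pair $v$ on $R_+$ with the same initial state. If such a pair $w$ starts at $z$, put
$$\pi^f(z)=\liminf_{T\to\infty}\,[I^f(0,T,w)-T\mu].$$
Replacing (1.1) by $x'=-Ax-Bu$, and keeping the number $\mu$, we obtain the $(f,-A,-B)$-overtaking optimal pairs and the function $\pi^f_-$. Lemma 5.2 shows that both functions are well defined and finite on $R^n$.

## 2. Spaces of integrands

We recall the perturbations allowed in [13]. Let $\mathfrak M$ consist of the Borel functions $g:R^{1+n+m}\to R^1$ such that $g(t,\cdot,\cdot)$ obeys the lower bound (1.2) for every $t$. It contains $F(t,x,u)=f(x,u)$. The functional $I^g$ is defined like $I^f$, with the integrand $g(\tau,x(\tau),u(\tau))$.

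For a natural number $k$, let $\mathcal U_k$ consist of all $g\in\mathfrak M$ such that, for every $t$ and every $|x|\le k$,
$$|g(t,x,u)-f(x,u)|\le 1/k\quad\text{if }|u|\le k, \tag{2.1}$$
$$(1+1/k)^{-1}\le\frac{|f(x,u)|+1}{|g(t,x,u)|+1}\le1+1/k\quad\text{for all }u. \tag{2.2}$$
These sets form a decreasing base of neighborhoods of $F$ for the uniformity of [13]. They are invariant under translations of time.

Fix $a_1>0$. Let $\mathfrak A$ consist of the lower semicontinuous functions $h:R^n\times R^n\to[-a_1,\infty)$ which are bounded on bounded sets. It carries the topology of uniform convergence on bounded sets. A decreasing base of neighborhoods of $h$ is given by
$$\mathcal V_k=\{\xi\in\mathfrak A:\ |\xi(z)-h(z)|\le1/k\text{ whenever }|z|\le k\}.$$

## 3. Bolza optimal control problems

For $g\in\mathfrak M$, $h\in\mathfrak A$ and $T>0$ consider the problem
$$I^g(0,T,w)+h(x(0),x(T))\to\min,\qquad w=(x,u)\text{ a pair on }[0,T].$$
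We call $w$ an *$M$-solution for $(g,h,T)$* if its value exceeds the infimum by at most $M$. We say that $w$ is *$\delta$-minimal on $[s,t]$* if $I^g(s,t,w)\le I^g(s,t,v)+\delta$ for every pair $v$ on $[s,t]$ leading from $x(s)$ to $x(t)$.

The main theorem is the following.

**Theorem 3.1** (Theorem 5.3 of [13]). *Given $L_0,\epsilon>0$ and $h\in\mathfrak A$, one can find $\delta>0$, $L_1>L_0$ and neighborhoods $\mathcal U$ of $F$ in $\mathfrak M$ and $\mathcal V$ of $h$ in $\mathfrak A$ with the following property.*

*Let $T\ge L_1$, $g\in\mathcal U$, $\xi\in\mathcal V$, and let $(x,u)$ be a $\delta$-solution for $(g,\xi,T)$. Then there are an $(f,A,B)$-overtaking optimal pair $(x_1^*,u_1^*)$ and an $(f,-A,-B)$-overtaking optimal pair $(x_2^*,u_2^*)$ such that $(x_1^*(0),x_2^*(0))$ minimizes*
$$\pi^f(y_1)+\pi^f_-(y_2)+h(y_1,y_2),\qquad (y_1,y_2)\in R^n\times R^n,$$
*and*
$$|x(t)-x_1^*(t)|\le\epsilon,\qquad|x(T-t)-x_2^*(t)|\le\epsilon\qquad(0\le t\le L_0).$$

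We also prove the two turnpike theorems of [13]. They play no part in the proof of Theorem 3.1.

**Theorem 3.2** (Theorem 5.1 of [13]). *Given $\epsilon,M_1,M_2>0$, one can find $l>0$, a natural number $Q$ and a neighborhood $\mathcal U$ of $F$ in $\mathfrak M$ with the following property. Let $T>lQ$, $g\in\mathcal U$, $h\in\mathfrak A$, $h(0,0)\le M_1$, and let $(x,u)$ be an $M_2$-solution for $(g,h,T)$. Then $|x(t)-x_f|\le\epsilon$ outside a union of at most $Q$ nonoverlapping closed subintervals of $[0,T]$, each of length at most $l$.*

**Theorem 3.3** (Theorem 5.2 of [13]). *Given $\epsilon,M_1,M_2>0$, one can find $L>0$, $\delta\in(0,\epsilon)$ and a neighborhood $\mathcal U$ of $F$ in $\mathfrak M$ with the following property. Let $T>2L$, $g\in\mathcal U$, $h\in\mathfrak A$, $h(0,0)\le M_1$, and let $(x,u)$ be an $M_2$-solution for $(g,h,T)$ which is $\delta$-minimal on every subinterval of length $L$. Then $|x(t)-x_f|\le\epsilon$ on an interval $[p_1,p_2]\subset[0,T]$ with $p_1\le L$ and $p_2\ge T-L$. One can take $p_1=0$ if $|x(0)-x_f|\le\delta$, and $p_2=T$ if $|x(T)-x_f|\le\delta$.*

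These statements contain the original ones. In [13], $g$ is also required to be bounded on bounded sets, and the last two theorems assume $|h|\le M_1$ on a product of balls centered at the origin.

## 4. Auxiliary results

For a pair $w$ and $g\in\mathfrak M$ set
$$J^g(w;s,t)=I^g(s,t,w)-(t-s)\mu .$$
We write $J^g(w)$ if $[s,t]$ is the whole domain of $w$, and $J^g_S(w)$ if $[s,t]$ is the part of the domain lying in $[-S,S]$. The superscript is omitted when $g=F$. A pair on $R_-$, like a pair on $R_+$, is called *good* if $J_S(w)$ is bounded in $S$.

By controllability, the Gramian $W=\int_0^1e^{tA}BB^{\top}e^{tA^{\top}}dt$ is invertible. The control
$$u(t)=u_f+B^{\top}e^{(1-t)A^{\top}}W^{-1}\big(z-x_f-e^A(y-x_f)\big),\qquad 0\le t\le1,$$
steers $y$ to $z$. We call the resulting pair, or any translate of it in time, the *bridge* from $y$ to $z$, and denote its $J$-cost by $c(y,z)$. Its state and control are continuous in $(t,y,z)$. For $y=z=x_f$ it is the *constant pair* $(x_f,u_f)$. Hence
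$$c\text{ is continuous},\qquad c(x_f,x_f)=0. \tag{4.1}$$

By (1.2), we can fix a closed ball $K\subset R^n$ containing $0$ and $x_f$ such that
$$g(t,x,u)\ge\mu+1\quad\text{whenever } g\in\mathfrak M,\ x\notin K. \tag{4.2}$$
Put $C_0=\max_{K\times K}c\ge0$.

The first two propositions use standard devices: closing a trajectory into a loop (compare [2, 8]) and concatenating cheap loops (compare [10, 12]).

**Proposition 4.1.** *Every pair $w=(x,u)$ on a compact interval $[s,t]$ satisfies*
$$J(w)\ge-c(x(t),x(s))\qquad\text{and}\qquad J(w)\ge-C_0 .$$

*Proof.* Follow $w$ by the bridge from $x(t)$ to $x(s)$, and repeat this loop periodically. By (1.3) the $J$-cost of the loop is nonnegative, which is the first inequality.

If $x$ never meets $K$, then $J(w)\ge0$ by (4.2). Otherwise delete the parts of $w$ before its first and after its last visit to $K$. By (4.2) this does not increase the cost, and the first inequality applies to what remains. $\square$

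For a pair on $R_+$ or $R_-$ it follows that
$$-C_0\le J_S(w)\le J_{S'}(w)+C_0\qquad(S\le S'). \tag{4.3}$$
So such a pair is either good or satisfies $J_S(w)\to\infty$.

**Proposition 4.2.** *For every $\epsilon>0$ there is $\gamma>0$ with the following property. If a pair $w=(x,u)$ on a compact interval starts and ends within $\gamma$ of $x_f$, and $J(w)\le\gamma$, then $|x-x_f|\le\epsilon$ throughout.*

*Proof.* Suppose that no $\gamma$ works, and attach bridges to both ends of the counterexamples. By (4.1) we obtain, for each $j\ge1$, a pair from $x_f$ to $x_f$ of duration at least 2 and $J$-cost at most $2^{-j}$, on which $|x-x_f|>\epsilon$ somewhere. The concatenation of all these pairs is good by (4.3), but does not converge to $x_f$. This contradicts (A3). $\square$

The next two propositions are routine. They are versions of results of [11] (Propositions 6.3, 6.4 and 6.6 in [13]), and we include their proofs.

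**Proposition 4.3.** *For $\ell\ge1$ and $D>0$ there is $N$ with the following property. Let $k\ge N$ and $g\in\mathcal U_k$. Let $w=(x,u)$ be a pair on an interval of length between $1$ and $\ell$, with $\min\{J(w),J^g(w)\}\le D$. Then*
$$|x|\le N,\qquad|J^g(w)-J(w)|\le N/k .$$

*Proof.* Of the two functions $f+a_0$ and $g+a_0$, evaluated along $w$, let $\varphi$ be one with the smaller integral. Then $\varphi\ge0$ and $\int\varphi\le D_1:=D+(a_0+|\mu|)\ell$. Choose $r\ge1$ with $\psi(r)>D_1+a_0+1$.

Since $\psi(|x|)\le\varphi$, we have $|x|\le r$ at some time. By (1.2), the quantity $p=[|x'|-a_0|x|]_+$ satisfies $p\le\varphi$ almost everywhere on the set where $p\ge r$. Thus $|x'|\le a_0|x|+r+\varphi$ a.e., and Gronwall's inequality, used in both directions of time, gives
$$|x|\le N:=(r+r\ell+D_1)e^{a_0\ell}.$$

Where $|u|\le k$, (2.1) gives $|g-f|\le1/k$. Where $|u|>k$, both $f$ and $g$ are positive because $k\ge r$, and (2.2) gives $|g-f|\le(1+\min\{f,g\})/k$. In both cases $|g-f|\le(1+\varphi)/k$. The integral of this bound is at most $(\ell+D_1)/k\le N/k$. $\square$

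We use the following classical theorem [3, 7]. *Let $f$ be continuous, bounded below and convex in $u$. If $x_k\to x$ uniformly and $u_k\to u$ weakly in $L^1$ on a compact interval, then $\int f(x,u)\le\liminf_k\int f(x_k,u_k)$.*

**Proposition 4.4.** *Let $\mathcal I$ be $R_+$ or $R_-$, let $T_k\to\infty$ and $g_k\in\mathcal U_k$, and let $w_k=(x_k,u_k)$ be pairs on $\mathcal I\cap[-T_k,T_k]$. Assume that*
$$\sup_{S\ge1}\ \limsup_{k\to\infty}J_S^{g_k}(w_k)<\infty .$$
*Then there is a good pair $w=(x,u)$ on $\mathcal I$ such that, along a subsequence, $x_k\to x$ uniformly on bounded intervals and*
$$J_S(w)\le\liminf_{k\to\infty}J^{g_k}_S(w_k)\qquad(S\ge1). \tag{4.4}$$

*Proof.* Fix $S\ge1$ and consider large $k$. By Proposition 4.3, the $x_k$ are uniformly bounded on $\mathcal I\cap[-S,S]$, and $J_S(w_k)-J_S^{g_k}(w_k)\to0$. By (A1)(iii) the $u_k$ are uniformly integrable on this interval. Hence so are the $x_k'=Ax_k+Bu_k$, and the $x_k$ are equicontinuous.

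The Arzelà–Ascoli and Dunford–Pettis theorems and a diagonal argument give a subsequence with $x_k\to x$ uniformly and $u_k\to u$ weakly in $L^1$ on every bounded interval. The integral form of (1.1) passes to the limit, and the semicontinuity theorem gives (4.4). By (4.3) and (4.4), $w$ is good. $\square$

The next estimate takes the place of the turnpike theorems in our proof of Theorem 3.1.

**Proposition 4.5.** *There are constants $k_0$ and $C$ with the following property. Let $k\ge k_0$, $g\in\mathcal U_k$, $h\in\mathfrak A$, $T\ge2$, and let $w$ be an $M$-solution for $(g,h,T)$. Then*
$$J^g(w;s,t)\le C+M+h(0,0)+(t-s)/k\qquad(0\le s<t\le T).$$

*Proof.* The states and controls of all bridges between points of $K$ lie in one bounded set. By (1.2) and (2.1), we can therefore choose $k_0$ and $C_1>0$ such that, for $k\ge k_0$ and $g\in\mathcal U_k$:

- $g-\mu\ge-C_1$ everywhere;
- $g-\mu\le C_1$ along all these bridges, including the constant pair;
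- $g-\mu\le1/k$ along the constant pair.

Comparison with the constant pair shows that $J^g(w)$ is finite.

We claim that *on any subinterval $[\alpha,\beta]$ there is a pair from $x_f$ to $x_f$ whose $J^g$-cost is at most $J^g(w;\alpha,\beta)+8C_1$.* Let
$$E=\{\tau:\ \alpha+1\le\tau\le\beta-1,\ x(\tau)\in K\}.$$
If $E$ is empty, take the constant pair. Otherwise keep $w$ between $\min E$ and $\max E$, put a bridge from $x_f$ before this part and a bridge to $x_f$ after it, and use the constant pair elsewhere. By (4.2), switching to the constant pair does not raise the integrand at times when $x\notin K$. So the integrand can rise only on the two bridges and within distance 1 of $\alpha$ or $\beta$. These times have total measure at most 4, and the rise is at most $2C_1$. The claim follows.

Now build a pair $v$ on $[0,T]$ from $0$ to $0$. Use the bridge from $0$ to $x_f$ on $[0,1]$ and the bridge from $x_f$ to $0$ on $[T-1,T]$. Use the constant pair on $[1,T-1]\cap[s,t]$. At most two intervals remain, and we apply the claim to each. The part of $w$ lying outside both $[s,t]$ and $[1,T-1]$ costs at least $-2C_1$. Therefore
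$$J^g(v)\le 2C_1+(t-s)/k+16C_1+\big[J^g(w)-J^g(w;s,t)+2C_1\big].$$
Since $w$ is an $M$-solution and $h\ge-a_1$, we also have
$$J^g(w)-a_1\le J^g(v)+h(0,0)+M.$$
Adding the two inequalities proves the proposition with $C=20C_1+a_1$. $\square$

## 5. Auxiliary results for Theorem 3.1

The substitution $t\mapsto-t$ identifies solutions of $x'=-Ax-Bu$ on $R_+$ with pairs on $R_-$, and it preserves costs. We call a pair on $R_-$ overtaking optimal if its reversal is $(f,-A,-B)$-overtaking optimal. The two lemmas below give short proofs of the infinite horizon facts that we need. Their counterparts in [12] are quoted in [13] as Theorem 2.2 and Propositions 3.1, 3.4 and 3.9.

Put $d(z)=\max\{c(x_f,z),c(z,x_f)\}$. This function is continuous and vanishes at $x_f$.

**Lemma 5.1.** *For every pair $w=(x,u)$ on $R_\pm$, the limit $J_\infty(w)=\lim_{S\to\infty}J_S(w)$ exists in $[-C_0,\infty]$. It is finite exactly when $w$ is good. In that case $x(\pm S)\to x_f$ as $S\to\infty$, and*
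$$J_S(w)\le J_\infty(w)+d(x(\pm S))\qquad(S\ge0). \tag{5.1}$$

*Proof.* By (4.3) we need only consider good pairs. On $R_+$, convergence to $x_f$ is (A3).

Let $w$ be good on $R_-$. The costs of all its segments are uniformly bounded, so Proposition 4.4 applies to the pairs $w(\cdot-k)$ on $[0,k]$, with $g_k=F$. Their limit is a good pair on $R_+$, and its states tend to $x_f$ by (A3). Each of these states is a limit point of $x$ at $-\infty$. The set of limit points is closed, so it contains $x_f$.

Choose $S_j\uparrow\infty$ such that $x(-S_j)\to x_f$ and the bounded sequence $J_{S_j}(w)$ converges. The segments of $w$ on $[-S_{j+1},-S_j]$ then have costs tending to $0$ and endpoints tending to $x_f$. By Proposition 4.2, $x(-S)\to x_f$.

Now, on either half-line, apply the first inequality of Proposition 4.1 to the segment between $\pm S$ and $\pm S'$, and let $S'\to\infty$. This gives
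$$J_S(w)\le\liminf_{S'\to\infty}J_{S'}(w)+d(x(\pm S)).$$
The last term tends to $0$ as $S\to\infty$. So the limit $J_\infty(w)$ exists, and (5.1) holds. $\square$

**Lemma 5.2.** *Among the pairs on $R_\pm$ with $x(0)=z$, the functional $J_\infty$ attains a finite minimum $V_\pm(z)$. The minimizers are exactly the overtaking optimal pairs with $x(0)=z$. Consequently $\pi^f=V_+$ and $\pi^f_-=V_-$.*

*Proof.* A bridge joined to the constant pair is good, so the infimum $V_\pm(z)$ is finite. Take a minimizing sequence of good pairs. By (4.3), Proposition 4.4 applies to it with $g_k=F$ and $T_k=k$. It gives a good pair $w=(x,u)$ with $x(0)=z$. By (4.4), and by (5.1) for the members of the sequence,
$$J_S(w)\le V_\pm(z)+d(x(\pm S))\qquad(S\ge1).$$
Letting $S\to\infty$ shows that $w$ is a minimizer.

If $w$ is any minimizer and $v$ has the same state at time $0$, then $J_S(w)-J_S(v)\to J_\infty(w)-J_\infty(v)\le0$. So $w$ is overtaking optimal. Conversely, comparing an overtaking optimal pair $v$ with $w$ gives $J_\infty(v)\le J_\infty(w)$. $\square$

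## 6. Proof of Theorem 3.1

Suppose that the theorem is false. Then for each $k$ there are $T_k\ge L_0+k+1$, $g_k\in\mathcal U_k$, $\xi_k\in\mathcal V_k$ and a $(1/k)$-solution $w_k$ for $(g_k,\xi_k,T_k)$ which violates its conclusion.

View $w_k$ from each end of its interval, by setting
$$w_k^+=w_k,\quad g_k^+=g_k,\qquad w_k^-=w_k(T_k+\cdot),\quad g_k^-=g_k(T_k+\cdot,\cdot,\cdot).$$
The pairs $w_k^\pm=(x_k^\pm,u_k^\pm)$ are defined on $R_\pm\cap[-T_k,T_k]$, and $g_k^\pm\in\mathcal U_k$. Proposition 4.5 gives
$$\limsup_{k\to\infty}J_S^{g_k^\pm}(w_k^\pm)\le C+h(0,0)\qquad(S\ge1).$$
Apply Proposition 4.4 twice. After passing to a subsequence, we have good pairs $w^\pm=(x^\pm,u^\pm)$ on $R_\pm$ such that $x_k^\pm\to x^\pm$ uniformly on bounded intervals and (4.4) holds for both signs.

Let $y_1,y_2\in R^n$. By Lemma 5.2 there are good pairs $v^\pm$ on $R_\pm$, with states $y^\pm$, such that
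$$y^+(0)=y_1,\quad y^-(0)=y_2,\quad J_\infty(v^+)=\pi^f(y_1),\quad J_\infty(v^-)=\pi_-^f(y_2).$$
Fix $S\ge1$ and let $T_k>2S+2$. As in (10.12) of [13], compare $w_k$ with the pair made of the following five pieces:

1. $v^+$ on $[0,S]$;
2. the bridge from $y^+(S)$ to $x_k^+(S+1)$;
3. $w_k$ on $[S+1,T_k-S-1]$;
4. the bridge from $x_k^-(-S-1)$ to $y^-(-S)$;
5. $v^-(\cdot-T_k)$ on $[T_k-S,T_k]$.

The cost of the third piece is finite and cancels in the comparison. The other four pieces have lengths in $[1,S]$ and $J$-costs bounded in $k$. By Proposition 4.3, their $J^{g_k}$-costs differ from their $J$-costs by $o(1)$ as $k\to\infty$. Since $w_k$ is a $(1/k)$-solution and $\xi_k(y_1,y_2)\to h(y_1,y_2)$,
$$
\begin{aligned}
&J_{S+1}^{g_k^+}(w_k^+)+J_{S+1}^{g_k^-}(w_k^-)+\xi_k(x_k^+(0),x_k^-(0))\\
&\quad\le J_S(v^+)+J_S(v^-)+h(y_1,y_2)\\
&\qquad+c\big(y^+(S),x_k^+(S+1)\big)+c\big(x_k^-(-S-1),y^-(-S)\big)+o(1).
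\end{aligned}
$$

Let $k\to\infty$. On the left we use (4.4), the uniform convergence $\xi_k\to h$ on bounded sets, and the lower semicontinuity of $h$. On the right we use the continuity of $c$. We get
$$
\begin{aligned}
&J_{S+1}(w^+)+J_{S+1}(w^-)+h(x^+(0),x^-(0))\\
&\quad\le J_S(v^+)+J_S(v^-)+h(y_1,y_2)\\
&\qquad+c\big(y^+(S),x^+(S+1)\big)+c\big(x^-(-S-1),y^-(-S)\big).
\end{aligned}
$$

Now let $S\to\infty$. All four pairs are good, so the two bridge costs tend to $0$ by Lemma 5.1 and (4.1). Hence, for all $y_1,y_2\in R^n$,
$$J_\infty(w^+)+J_\infty(w^-)+h(x^+(0),x^-(0))\le\pi^f(y_1)+\pi^f_-(y_2)+h(y_1,y_2). \tag{6.1}$$

By Lemma 5.2, $J_\infty(w^+)\ge\pi^f(x^+(0))$ and $J_\infty(w^-)\ge\pi^f_-(x^-(0))$. Taking $(y_1,y_2)=(x^+(0),x^-(0))$ in (6.1) forces equality in both. So $w^+$ and $w^-$ are overtaking optimal, and (6.1) says that $(x^+(0),x^-(0))$ minimizes its right-hand side.

Put $(x_1^*,u_1^*)(t)=w^+(t)$ and $(x_2^*,u_2^*)(t)=w^-(-t)$. The states $x_k$ of $w_k$ satisfy $x_k(t)\to x_1^*(t)$ and $x_k(T_k-t)\to x_2^*(t)$ uniformly on $[0,L_0]$. Thus $w_k$ satisfies the conclusion of the theorem for large $k$, contrary to its choice. $\square$

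## 7. Proofs of Theorems 3.2 and 3.3

Both theorems follow from one partition of $[0,T]$. Take $\gamma$ from Proposition 4.2. By (4.1), choose $0<\delta<\min\{\epsilon,\gamma/4\}$ such that
$$c(y,x_f)+c(x_f,z)\le\gamma/4\quad\text{whenever }|y-x_f|,\ |z-x_f|\le\delta. \tag{7.1}$$
In this section $w=(x,u)$ is an $M_2$-solution for $(g,h,T)$, where $h\in\mathfrak A$ and $h(0,0)\le M_1$. We put
$$Z=\{t\in[0,T]:\ |x(t)-x_f|\le\delta\}.$$

There is an integer $j\ge\max\{k_0,2\}$, independent of $g,h,T,w$, such that *$Z$ meets every subinterval of $[0,T]$ of length $j$ whenever $g\in\mathcal U_j$.* Otherwise take a counterexample for each large $j$ and translate the offending interval to $[0,j]$. Propositions 4.5 and 4.4 then give a good pair on $R_+$ whose state stays at distance at least $\delta$ from $x_f$. This contradicts (A3).

Put $\ell=j+4$. Take $N$ from Proposition 4.3 for this $\ell$ and $D=C+M_1+M_2+\ell+\gamma$. Fix an integer $k\ge\max\{j,N,4N/\gamma\}$ and set $\mathcal U=\mathcal U_k$.

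Let $g\in\mathcal U$ and $T\ge2\ell$. Then $\min Z\le j$ and $\max Z\ge T-j$. Choose points
$$\min Z=t_0<t_1<\dots<t_r=\max Z$$
of $Z$ with all gaps at least 2, and with $r$ as large as possible. Every gap is at most $\ell$, since otherwise we could insert a point of $Z\cap[t_i+2,t_i+2+j]$.

Call $[t_i,t_{i+1}]$ *bad* if $|x-x_f|>\epsilon$ somewhere on it. On a bad interval, $J(w;t_i,t_{i+1})>\gamma$ by Proposition 4.2. Let $v$ be the pair on this interval made of the bridge from $x(t_i)$ to $x_f$, the constant pair, and the bridge from $x_f$ to $x(t_{i+1})$. Then $J(v)\le\gamma/4$ by (7.1), and $J^g(w;t_i,t_{i+1})\le D$ by Proposition 4.5. So Proposition 4.3 applies to both pairs, and passing from $J$ to $J^g$ changes each cost by at most $\gamma/4$. Therefore
$$J^g(w;t_i,t_{i+1})-J^g(v)>\gamma/4>\delta. \tag{7.2}$$

*Proof of Theorem 3.2.* Take $l=\ell$ and an integer $Q\ge M_2/\delta+2$. Make the above replacement on all bad intervals at once. This leaves $x(0)$ and $x(T)$ unchanged, so by (7.2) there are at most $M_2/\delta$ bad intervals. These, together with those of $[0,t_0]$ and $[t_r,T]$ which have positive length, form the required family. $\square$

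*Proof of Theorem 3.3.* Take $L=\ell$. A bad interval would lie in a subinterval of $[0,T]$ of length $L$, and by (7.2) the pair $w$ would not be $\delta$-minimal there. So there are no bad intervals, and $p_1=\min Z$, $p_2=\max Z$ have all the stated properties. $\square$
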